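# Tight Approximation Bounds for Gain-Ratio Multiple-Split Tests on DAG-Structured Attributes under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Almuallim, Akiba and Kaneda gave an efficient algorithm for finding a multiple-split test of maximum gain-ratio on a tree-structured attribute, and asked about attributes structured as directed acyclic graphs (DAGs). We determine how far their result extends, for attributes with $n$ values and tests whose outcomes are disjoint categories. A union of two trees can still be handled exactly, but for three trees every constant approximation ratio is NP-hard. Under the Exponential Time Hypothesis (ETH) we prove matching upper and lower bounds. For any fixed number $w\ge3$ of trees, the best polynomial-time ratio is $\Theta(\log n/\log\log n)$. For $w\to\infty$ with $\log w\le(\log n)^{0.99}$, it is $(1\pm o(1))\log n/\log(\log_w n)$. For arbitrary DAGs, ratio $\varepsilon\log n$ is achievable for every $\varepsilon>0$, but $o(\log n)$ is not. On inputs of size polynomial in $n$, a constant ratio $r>1$ takes time $\exp(n^{1/r\pm o(1)})$. All the lower bounds hold with two classes.

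## Motivation

Background knowledge about an attribute often takes the form of a hierarchy of its values. A decision tree learner can use this knowledge by choosing categories that partition the values and creating one branch for each. When the hierarchy is a tree, there may be exponentially many such tests. Nevertheless, Almuallim, Akiba and Kaneda (1996) showed that one with maximum gain-ratio (Quinlan 1986) can be found quickly, because it appears in a pruning sequence of the kind introduced by Breiman et al. (1984).

The same values can often be classified in several ways. Shapes, for example, may be organized by convexity, by type of boundary, or by symmetry. Combining these classifications gives a DAG, and Almuallim et al. close their paper by proposing the study of this case. Disjoint categories in a DAG can encode exact cover, so one should not expect an efficient exact algorithm. This observation, however, leaves two questions open:

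- Can a test with nearly maximum gain-ratio be found efficiently?
- Does it help if the DAG is assembled from only a few shallow trees?

This paper answers both. The table gives the best approximation ratio achievable in polynomial time, where $n$ is the number of values.

| Hierarchy | Achievable | Impossible under ETH |
|---|---|---|
| One tree | exact (Almuallim et al.) | |
| Two trees | exact | |
| $w\ge3$ trees, $w$ fixed | $O(\log n/\log\log n)$ | $o(\log n/\log\log n)$ |
| $w\to\infty$ trees, $\log w\le(\log n)^{0.99}$ | $(1+o(1))\dfrac{\log n}{\log(\log_w n)}$ | $(1-\varepsilon)\dfrac{\log n}{\log(\log_w n)}$ |
| Any DAG | $\varepsilon\log n$ for every $\varepsilon>0$ | $o(\log n)$ |

Under the stronger Gap-ETH, the fourth row holds for all $w\to\infty$ with $w=n^{o(1)}$. A single algorithm gives the last three rows. Under ETH, it also has the best possible exponent of $n$ in the subexponential time needed for each constant ratio.

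We know of no earlier approximation bounds for this problem. The closest results concern other entropy objectives. Minimum entropy set cover, in which a chosen set may be used in part, can be approximated within an additive constant, whereas minimum entropy coloring is NP-hard to approximate within an additive $(1-\varepsilon)\log n$ (Cardinal, Fiorini & Joret 2010). Cicalese and Laber (2018) prove hardness of approximation for minimizing entropy impurity over unrestricted groupings into a given number of parts. Li, Liang and Mussmann (2019) obtain a time-ratio trade-off of similar shape for a different task, minimizing the average depth of a decision tree. A transition between two and three hierarchies is known for selecting disjoint boxes of maximum total weight in a product of trees (Ruhl, Sundararajan & Yan 2017). Our two-tree algorithm is a routine application of classical methods and is included only to locate the boundary.

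The next section defines the problem, and the following one states the known results that we use. We then present the algorithm and its time complexity, construct the hard hierarchies, and derive the lower bounds. The two-tree case is treated in the appendix.

## Problem Definition

Let $S$ be a set of $m$ classified examples, and let $x$ be an attribute whose values are the leaves of a rooted DAG. Let $U$ be the set of values and $n=|U|$. We assume that every value occurs in $S$.

Each node of the DAG is a *category*, which we identify with the set of leaves below it. A *hierarchy* is thus a family $F$ of nonempty subsets of $U$ that contains $U$ and all singletons. We measure the input size by $N=m+|F|$. Logarithms are to base 2 unless indicated.

A hierarchy is a *tree* if any two of its categories are nested or disjoint. It is a *union of $w$ trees* if $F=F_1\cup\dots\cup F_w$ for trees $F_i$ on $U$. It has *width at most $w$* if no value belongs to $w+1$ categories that are pairwise incomparable under inclusion. A union of $w$ trees has width at most $w$. Our approximation algorithm needs only a bound on the width, while the lower bounds hold for unions of trees.

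A *cut* is a partition of $U$ into two or more categories. For trees, these are exactly the nontrivial cuts of Almuallim et al. In a DAG, disjointness is what guarantees that each example has a single outcome.

For $g\subseteq U$, let $S_g$ be the set of examples whose value is in $g$, and put
$$p(g)=\frac{|S_g|}{m},\qquad s(g)=p(g)\log\frac1{p(g)}.$$
Writing $Ent$ for the entropy of the class distribution, define
$$Gain(C)=Ent(S)-\sum_{g\in C}p(g)\,Ent(S_g),\qquad Sp(C)=\sum_{g\in C}s(g),\qquad GR(C)=\frac{Gain(C)}{Sp(C)}.$$
Since entropy is concave, refining a cut never decreases its gain. The problem is the following:

> Given $S$ and $F$, find a cut $C$ such that $GR(C)\ge GR(C^*)/\rho$, where $C^*$ is a cut of maximum gain-ratio.

An algorithm has *ratio* $\rho(n)$ if it does this for all sufficiently large $n$. Instances with bounded $n$ can be solved by enumeration. Algorithms are deterministic. When $w$ depends on $n$, we assume that it is computable in time polynomial in $n$.

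In describing algorithms we treat scores as exact real numbers with unit-cost arithmetic. Only the exact algorithm in the appendix depends on this convention. We have $Sp(C)\ge1/m$, and a nonzero gain is $\Omega(m^{-4})$ by Pinsker's inequality. Hence comparing scores with $O(\log N)$ bits of precision loses a factor of at most $1+1/N$.

## Known Gap Problems

ETH asserts that, for some $c>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{c\nu})$.

For constants $D$ and $\gamma_0>0$, let *Gap-SAT* be the following problem. The input is a 3-CNF formula with $M$ clauses in which every variable occurs in at most $D$ clauses. Either the formula is satisfiable, or every assignment violates at least $\gamma_0M$ clauses. The task is to decide which.

**Fact 1:** *There are constants $D,\gamma_0,\sigma$ such that Gap-SAT is NP-hard and, under ETH, cannot be solved in time $2^{o(M/\log^\sigma M)}$.*

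This combines sparsification (Impagliazzo, Paturi & Zane 2001), the quasi-linear PCP theorem (Dinur 2007; Ben-Sasson & Sudan 2008), and the reduction to bounded occurrence (Papadimitriou & Yannakakis 1991). Under Gap-ETH (Dinur 2016; Manurangsi & Raghavendra 2017), the time bound holds with $\sigma=0$ for suitable $D$ and $\gamma_0$.

**Fact 2:** *For all $\beta,\varepsilon>0$ there is a constant $d$ with the following property. Given $J$, one can compute in time $J^{O(1)}$ a nonempty list of at most $dJ$ subsets of $\{1,\dots,J\}$ such that:*

- *each listed set has at most $d$ elements, and each element is in at most $d$ listed sets;*
- *any set of at least $\beta J$ elements is disjoint from at most an $\varepsilon$ fraction of the listed sets.*

The listed sets are the vertex sets of the walks of a fixed length in an expander graph (Ajtai, Komlós & Szemerédi 1987; Alon et al. 1995).

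**Fact 3:** *Under ETH, there is no constant $c$ such that, for every fixed $K$, time $O(\nu^c)$ suffices to distinguish $\nu$-vertex graphs that have a clique of size $K$ from those whose cliques all have size less than $K/2$.*

This follows by applying the gap reduction of Lin (2021) to the lower bound for Clique of Chen et al. (2006).

## Finding a Multiple-Split Test with Approximately Optimal Gain-Ratio

The algorithm searches for a refinement of an optimal cut. A refinement keeps all of the gain, so only its split information has to be controlled.

Let $n\ge4$ and let $K$ be an integer parameter with $2\le K\le n$. Put $\Lambda=\lceil\log n\rceil$ and $\eta=1/\Lambda^2$. The first three steps are run for every category $g_0\ne U$, which serves as a guess for the most frequent outcome of an optimal cut.

**Step I:** Let $\delta=1-p(g_0)$. Call a category $g$ *large* if it is disjoint from $g_0$ and $p(g)\ge\delta/K$. Assign each large category to the level $j\ge0$ for which
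$$(1+\eta)^j\le \frac{K\,p(g)}{\delta}<(1+\eta)^{j+1}.$$

**Step II:** From each level, keep the categories that are minimal under inclusion within that level. Call the set of all kept categories the *pool*.

**Step III:** For every family of at most $K$ pairwise disjoint categories in the pool, including the empty family, form a cut from this family, $g_0$, and the singletons of all remaining values.

**Step IV:** Return a cut of maximum gain-ratio among all those formed.

**Theorem 1:** *On every hierarchy, the returned cut is within ratio*
$$\frac{\log(n\Lambda)}{\log K}+\frac4\Lambda=(1+o(1))\frac{\log n}{\log K}$$
*of the optimum. The $o(1)$ term tends to zero with $n$, uniformly in $K$.*

**Proof:** Let $C^*$ be optimal, and consider the run in which $g_0$ is a member of $C^*$ with the largest $p(g_0)$. Every other $g\in C^*$ has $p(g)\le1/2$, and hence $s(g)\ge p(g)$. Therefore
$$Sp(C^*)\ge\delta. \tag{1}$$

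Call a member of $C^*\setminus\{g_0\}$ *small* if it is not large. At most $K$ members of $C^*$ are large. Each large $g\in C^*$ contains a pool category $g'$ of the same level, and then $p(g\setminus g')\le\eta\,p(g)$. Step III forms the cut $C$ consisting of $g_0$, these categories $g'$, and singletons. This cut refines $C^*$, so $Gain(C)\ge Gain(C^*)$.

Consider first a large $g\in C^*$. Splitting it increases $Sp$ by $p(g)$ times the entropy of the split conditioned on $g$. One part has conditional probability at least $1-\eta$, and there are at most $n$ others. Let $H_2$ be the binary entropy function. Since $\eta\le1/2$ and $H_2(\eta)\le2\sqrt\eta$, the conditional entropy is at most
$$H_2(\eta)+\eta\log n\le 3/\Lambda.$$
The total increase due to large categories is thus at most $3\delta/\Lambda$.

Now let $\lambda$ be the total probability of the small categories. They contribute at least $\lambda\log(K/\delta)$ to $Sp(C^*)$. For a single value $\ell$, the inequality $\log y\le y$ gives
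$$s(\ell)=p(\ell)\log\frac{n\Lambda}{\delta}+p(\ell)\log\frac{\delta}{n\Lambda\,p(\ell)}\le p(\ell)\log\frac{n\Lambda}{\delta}+\frac{\delta}{n\Lambda}.$$
Put $\beta=\log(n\Lambda)/\log K$. As $\beta\ge1$ and $\delta\le1$, we have $\log(n\Lambda/\delta)\le\beta\log(K/\delta)$. The singletons that replace the small categories therefore contribute at most
$$\beta\lambda\log(K/\delta)+\delta/\Lambda$$
to $Sp(C)$. Adding the contributions and using (1),
$$Sp(C)\le\beta\,Sp(C^*)+\frac{4\delta}{\Lambda}\le\Big(\beta+\frac4\Lambda\Big)Sp(C^*).\qquad\square$$

## Time Complexity Analysis

Suppose the width is at most $w$. The pool categories of level $j$ are pairwise incomparable, so each value lies in at most $w$ of them. They avoid $g_0$, so their probabilities sum to at most $w\delta$. Hence there are at most $wK(1+\eta)^{-j}$ of them.

Summing over $j$, the pool has at most $P=wK(1+\Lambda^2)$ members. It thus has at most $(eP/K)^K$ subfamilies of size at most $K$, and the running time is
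$$\big(e\,w\,(1+\Lambda^2)\big)^K\,N^{O(1)}\le(w\Lambda)^{4K}N^{O(1)}. \tag{2}$$

**Corollary:**

1. *For every $\varepsilon>0$, ratio $\varepsilon\log n$ is achievable in polynomial time on all hierarchies.*
2. *Let $2\le w=n^{o(1)}$ and $\kappa=\log_w n$. On hierarchies of width at most $w$, ratio $(1+o(1))\log n/\log\kappa$ is achievable in polynomial time. For fixed $w$, this is $(1+o(1))\log n/\log\log n$.*
3. *For constants $r>1$ and $\theta>1/r$, ratio $r$ is achievable in time $2^{O(n^\theta)}$ on instances with $N=n^{O(1)}$.*

**Proof:** For part 1, take a constant $K$ with $\log K>1/\varepsilon$, and use $w\le N$ in (2).

For part 2, take $K=\lfloor\log n/\log(w\Lambda)\rfloor$, which tends to infinity. Then (2) is at most $n^4N^{O(1)}$. If $w\ge\Lambda$, then $\lfloor\kappa/2\rfloor\le K\le\kappa$. If $w<\Lambda$, then $\lfloor\log n/(2\log\Lambda)\rfloor\le K\le\kappa\le\log n$. In both cases $\log K=(1-o(1))\log\kappa$.

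For part 3, take $K=\lceil n^{\theta'}\rceil$ for a rational $\theta'$ with $1/r<\theta'<\min(\theta,1)$. The ratio tends to $1/\theta'<r$, and the time is $N^{O(K)}=2^{O(n^\theta)}$. $\square$

## Constructing Hard Hierarchies

We now show that the loss of $\log n/\log K$ is inherent. In the instances below, every cut has the same gain. Nearly all values lie in $K$ equal blocks, and a few additional values make certain categories overlap. The split information is $O(\log K)$ if every block is kept whole, and $\Omega(\log n)$ if a constant fraction of the blocks are broken up.

A *$K$-block graph* is a graph $G$ together with a partition of its vertices into $K$ cliques $V_1,\dots,V_K$, some possibly empty. Its independence number $\alpha(G)$ is at most $K$. Let $E$ be its number of edges, and let $n\ge4$ satisfy
$$K+E\le\frac{n-1}{\log n}. \tag{3}$$
Write $n'=n-1$.

**Step I:** Create one value $z$ with $n'$ positive examples, and $n'$ *negative values* with one negative example each.

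**Step II:** Assign a distinct negative value to each edge of $G$. From the other negative values, form disjoint blocks $B_1,\dots,B_K$, each of size $B=\lfloor(n'-E)/K\rfloor$. Fewer than $K$ values are left over.

**Step III:** For each vertex $v\in V_i$, create the category
$$g_v=B_i\cup\{\text{values of the edges incident to }v\}.$$
The hierarchy consists of these categories, the singletons, and $U$.

**Lemma 1:** *The instance can be built in time $n^{O(1)}$ and has $N=O(n)$. If $G$ is $w$-colorable, the hierarchy is a union of $w$ trees of height at most two. Moreover, suppose that $\alpha(G)=K$, $0<\gamma<1$, and*
$$\rho<\frac{\gamma\log n}{\log K+4}. \tag{4}$$
*Then any cut within ratio $\rho$ of the optimum yields an independent set of more than $(1-\gamma)K$ vertices.*

**Proof:** There are $2n'$ examples, and $G$ has at most $K+2E\le n'$ vertices. This gives the size and time bounds.

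For $u\ne v$, the categories $g_u$ and $g_v$ intersect exactly when $u$ and $v$ are adjacent. Indeed, they share a block only if $u$ and $v$ lie in the same clique, and they share an edge value exactly when they are adjacent. Each color class therefore gives disjoint categories, which form a tree together with $U$ and the singletons.

It also follows that the cuts are the partitions $C_I$, where $I$ is an independent set and $C_I$ consists of the categories $g_v$ for $v\in I$ and the remaining singletons.

Every cut separates $z$ from the other values, so its gain is 1. Its split information is $1+H(I)/2$, where
$$H(I)=\frac1{n'}\sum_{\ell\ne z}\log\frac{n'}{|C_I(\ell)|}$$
and $C_I(\ell)$ is the member of $C_I$ that contains $\ell$. Thus
$$GR(C_I)=\frac{2}{2+H(I)}.$$

By (3), the fraction of negative values outside the blocks is at most $1/\log n\le1/2$. In particular, $B\ge n'/(2K)$.

If $|I|=K$, each block value contributes at most $\log(2K)$ to the sum, and each other value at most $\log n$. Hence $H(I)\le\log K+2$, and
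$$GR(C_I)\ge\frac2{\log K+4}.$$

If $|I|\le(1-\gamma)K$, at least $\gamma K$ blocks are broken into singletons. Hence
$$H(I)\ge\gamma\Big(1-\frac1{\log n}\Big)\log n'\ge\gamma(\log n-2),\qquad\text{so}\qquad GR(C_I)\le\frac2{\gamma\log n}.$$
By (4), such a cut is not within ratio $\rho$ of the optimum. $\square$

When (3) and (4) hold, an algorithm of ratio $\rho$ therefore distinguishes $\alpha(G)=K$ from $\alpha(G)\le(1-\gamma)K$.

It remains to supply suitable graphs. The next two lemmas adapt standard reductions, and we give the proofs because the numbers of cliques and colors matter here. The first uses the edge subdivision of Poljak (1974).

**Lemma 2:** *There is a constant $\gamma_1>0$ such that a Gap-SAT formula can be turned in polynomial time into a 3-colorable $K$-block graph $G$ with $K+E=O(M)$. If the formula is satisfiable then $\alpha(G)=K$, and otherwise $\alpha(G)\le(1-\gamma_1)K$.*

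**Proof:** For each clause, form a clique on its literal occurrences and give them distinct colors from $\{1,2,3\}$. For each pair $u,v$ of complementary occurrences, add a new clique $\{u',v'\}$ and the edges $uu'$ and $vv'$. Color $u'$ differently from $u$, and then $v'$ differently from $u'$ and $v$. There are $O(M)$ pairs, because each variable occurs a bounded number of times.

If the formula is satisfiable, select one true occurrence in each clause. In every complementary pair some occurrence is unselected, and we select its neighbor in the pair's clique. This gives $K$ independent vertices.

Conversely, suppose an independent set misses $a$ clause cliques and $b$ pair cliques. If it contains both occurrences of a pair, it misses that pair's clique. Deleting at most $b$ occurrences therefore leaves a consistent selection, which satisfies at least $M-a-b$ clauses. In the unsatisfiable case, this forces $a+b\ge\gamma_0M=\Omega(K)$. $\square$

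The second lemma groups clauses, amplifies the gap as in Alon et al. (1995), and takes the conflict graph of Feige et al. (1996).

**Lemma 3:** *For every $\varepsilon>0$ there is an integer $c$ with the following property. A Gap-SAT formula and an integer $1\le q\le M$ can be turned, in time $2^{O(q)}M^{O(1)}$, into a $2^{cq}$-colorable $K$-block graph $G$ with $K\le cM/q$ and $E\le4^{cq}K$. If the formula is satisfiable then $\alpha(G)=K$, and otherwise $\alpha(G)\le\varepsilon K$.*

**Proof:** Divide the clauses into $J=\lceil M/q\rceil\le2M/q$ groups of at most $q$ clauses. Apply Fact 2 with $\beta=\gamma_0/2$ to obtain sets of groups $W_1,\dots,W_K$, where $K\le dJ$.

Let $V_i$ have one vertex for each assignment to the variables of $W_i$ that satisfies all clauses of $W_i$. Join two vertices if they disagree on a variable. Each $V_i$ is then a clique.

A set $W_i$ involves at most $3dq$ variables, and each variable is involved in at most $dD$ sets. So every degree is at most $3d^2Dq\,2^{3dq}$, which is less than $2^{cq}$ for a suitable $c\ge2d$. Greedy coloring uses at most $2^{cq}$ colors. Each clique has at most $2^{cq}$ vertices, and the bound on $E$ follows.

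A satisfying assignment restricts to $K$ independent vertices. Conversely, the members of an independent set $I$ extend to a common assignment. In the unsatisfiable case, this assignment violates clauses in at least $\gamma_0M/q\ge\beta J$ groups. Every $W_i$ represented in $I$ avoids these groups, so $|I|\le\varepsilon K$. $\square$

## Lower Bounds

Each bound follows from Lemma 1 with a suitable choice of $n$. All of them therefore hold with two classes and $N=O(n)$. In the proofs, the input to the reduction is assumed to be sufficiently large.

**Theorem 2:** *On unions of three trees of height at most two, every constant ratio is NP-hard. Under ETH, there is a constant $c_0>0$ such that no polynomial-time algorithm has ratio $c_0\log n/\log\log n$ on these hierarchies.*

**Proof:** Use the graph of Lemma 2 and $\gamma=\gamma_1$.

Given a constant ratio $r$, take $n=M^t$ for an integer $t>\max(1,r/\gamma_1)$. Since $K+E=O(M)$, condition (3) holds. The right side of (4) is at least $\gamma_1t-o(1)>r$. This gives a polynomial-time reduction from Gap-SAT.

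For the second claim, take $n=2^{\lceil\sqrt M\rceil}$. Again (3) holds. Now $\log K\le2\log\log n+O(1)$, so (4) holds for any $c_0<\gamma_1/2$. The algorithm would solve Gap-SAT in time $2^{O(\sqrt M)}$, contradicting Fact 1. $\square$

When the number of trees grows, even the leading constant in part 2 of the Corollary is optimal.

**Theorem 3:** *Let $w=w(n)\to\infty$ with $w=n^{o(1)}$, and let $\kappa=\log_w n$. Assume either*

- *ETH and $\log\kappa/\log\log\log n\to\infty$, or*
- *Gap-ETH.*

*Then for every $0<\varepsilon<1$, no polynomial-time algorithm has ratio $(1-\varepsilon)\log n/\log\kappa$ on unions of $w$ trees of height at most two.*

The growth condition in the first case holds whenever $\log w\le(\log n)^{0.99}$.

**Proof:** Let $b=\log^\sigma M$, with $\sigma$ as in Fact 1 in the first case and $\sigma=0$ in the second. Note that $\kappa(n)\to\infty$. Fix $t_0$ such that $w(2^t)\ge2$ and $\kappa(2^t)\ge2$ for all $t\ge t_0$. Let $t\ge t_0$ be the least integer with
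$$t\log\kappa(2^t)\ge M/b, \tag{5}$$
and put $n=2^t$. Then $t\to\infty$ with $M$. By minimality, $(t-1)\log\kappa(2^{t-1})<M/b$, so
$$t=o(M/b). \tag{6}$$

Apply Lemma 3 with $\varepsilon/2$ in place of $\varepsilon$, and with $q=\lfloor(\log w)/c\rfloor$. This is allowed, since $1\le q\le t\le M$. The graph is $w$-colorable, and by (5),
$$K=O(M/\log w)=O(b\,\kappa\log\kappa).$$

Since $\kappa\le t$, inequality (5) also gives $\log M=O(\log t)$. Thus $\log b=O(\log\log\log n)$ in the first case, while $\log b=0$ in the second. In both cases $\log b=o(\log\kappa)$, and hence
$$\log K+4\le(1+o(1))\log\kappa.$$
So (4) holds with $\gamma=1-\varepsilon/2$ and $\rho=(1-\varepsilon)\log n/\log\kappa$. Condition (3) holds because $K+E\le K(1+w^2)=n^{o(1)}$.

An algorithm of ratio $\rho$ would now solve Gap-SAT in total time $2^{O(t)}M^{O(1)}$. By (6), this is $2^{o(M/b)}$, contrary to the assumption. $\square$

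The remaining two theorems match parts 1 and 3 of the Corollary.

**Theorem 4:** *Under ETH, no polynomial-time algorithm has ratio $o(\log n)$ on all hierarchies.*

**Proof:** Suppose there is such an algorithm. Fix $K$, and let $X$ be a graph with $\nu$ vertices. Form a $K$-block graph $G$ with $V_i=\{i\}\times V(X)$. Two distinct vertices $(i,u)$ and $(j,v)$ are nonadjacent exactly when $i\ne j$ and $uv$ is an edge of $X$. Then $\alpha(G)$ is the smaller of $K$ and the clique number of $X$, and $E\le K^2\nu^2$.

Take $n=\nu^3$ and $\gamma=1/2$. Since $K$ is fixed and the ratio is $o(\log n)$, both (3) and (4) hold for large $\nu$. We can thus distinguish the two cases of Fact 3 in time $O(\nu^c)$ with $c$ independent of $K$, a contradiction. $\square$

**Theorem 5:** *Assume ETH. For all constants $r>1$ and $0<\theta<1/r$, there is a constant $w$ such that ratio $r$ cannot be achieved in time $2^{O(n^\theta)}N^{O(1)}$ on unions of $w$ trees of height at most two.*

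**Proof:** Choose a rational $\theta'$ with $\theta<\theta'<1/r$, and then $\gamma$ with $r\theta'<\gamma<1$. Apply Lemma 3 with $\varepsilon=1-\gamma$ and $q=1$. The graph is colorable with $w=2^c$ colors and has $K+E=O(M)$.

Take $n=\lceil M^{1/\theta'}\rceil$. Condition (3) holds because $\theta'<1$. The right side of (4) is at least $\gamma/\theta'-o(1)>r$. The algorithm would solve Gap-SAT in time $2^{O(M^{\theta/\theta'})}$, contradicting Fact 1. $\square$

## Conclusion and Extensions

Efficient maximization of the gain-ratio over all cuts extends from one tree to two. Unless P = NP, not even a constant approximation extends to three. Under ETH, and in the ranges stated above, the best approximation for larger hierarchies is obtained by searching for the frequent outcomes and breaking everything else into single values. In the hard instances all cuts classify the examples perfectly, so the difficulty lies entirely in the split information. Discarding tests of low gain does not remove it.

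The bounds concern tests whose outcomes are disjoint categories. They do not cover tests that resolve overlaps by a priority rule, or tests with an outcome for "all other values". They also make no claim about generalization performance.

Two questions remain within the present setting. For a fixed number of trees, Theorem 2 determines the order of the best ratio but not its leading constant. Also, a hierarchy of width two need not be a union of two trees, and our results do not determine the best ratio for such hierarchies.

## Appendix

**Proposition:** *On a union of two trees, a cut of maximum gain-ratio can be found with polynomially many arithmetic operations and comparisons.*

**Proof:** If the two trees are not given, obtain them by two-coloring the graph that joins categories which intersect without being nested. Put a copy of every singleton in each tree, and delete $U$ from both. This leaves two forests.

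Let $x_g\in\{0,1\}$ indicate whether node $g$ is selected. Let $y_g$ be the sum of these indicators over $g$ and its ancestors in its own forest. Then $x_g=y_g-y_{\mathrm{parent}(g)}$, where the second term is zero at a root. The selections that form cuts correspond exactly to the 0/1 vectors $y$ satisfying
$$y_{\mathrm{parent}(g)}\le y_g\qquad\text{and}\qquad y_{\ell_1}+y_{\ell_2}=1,$$
for every non-root node $g$ and for the two copies $\ell_1,\ell_2$ of every value $\ell$.

Replace $y$ by $1-y$ in the second forest. Every constraint now says that one variable is at most, or equal to, another. Maximizing a linear function under such constraints is the maximum closure problem. It reduces to a minimum cut computation in a network (Picard 1976), which takes polynomially many additions and comparisons.

Megiddo (1979) showed that if linear functions can be optimized over a set in this way, then a ratio of affine functions with positive denominator can be optimized over it with polynomially many arithmetic operations and comparisons. Both $Gain$ and $Sp$ are affine in the variables, and $Sp>0$ because $U$ was deleted. $\square$
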